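\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,array,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Universal Simulation without Densities:\\ A Proof by Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu proved that for every distribution $Q_Y$ on the real line, one sequence of mappings turns every absolutely continuous seed into outputs whose distributions converge to $Q_Y$ in total variation. The earlier proofs known to us approximate the seed density by regular functions. We give a proof that uses neither a density nor an approximation theorem. We choose the mappings to be independent under the uniform distribution, and apply Chebyshev's inequality once. The same argument proves Yu's extension to random elements. We also give a short proof of the companion result for $n$ i.i.d.\ real seeds: one mapping has Kolmogorov--Smirnov error at most $\frac12\prod_{i=1}^n\bigl(p+\frac{1-p}{i}\bigr)$ for every seed distribution, where $p$ is its largest point mass. This recovers the optimal exponent for discontinuous seeds and continuous targets, and gives error at most $1/(2\,n!)$ for continuous seeds.
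\end{abstract}

\noindent\textbf{Index terms:} Universal simulation, absolute continuity, total variation distance, Kolmogorov--Smirnov distance, Chebyshev's inequality

\section{Introduction}

The Central Limit Theorem produces a nearly Gaussian output from seeds whose distribution is largely unknown. Starting from this observation, Yu \cite{yu} asked how well a prescribed distribution $Q_Y$ can be produced from an unknown seed distribution $P_X$ when the normalized sum may be replaced by any measurable mapping. The main theorem \cite[Thm.~3.1]{yu} says that one absolutely continuous seed suffices: there are mappings $f_1,f_2,\dots$, depending only on $Q_Y$, such that the distribution of $f_k(X)$ tends to $Q_Y$ in total variation for every absolutely continuous $P_X$. A companion result \cite[Thm.~3.3 and Cor.~3.1]{yu} finds the best exponential decay of the Kolmogorov--Smirnov error for i.i.d.\ discontinuous seeds and a continuous target. In this paper we give simpler proofs of both.

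Yu's mappings apply the quantile function of $Q_Y$ to $tX \bmod 1$, with $t\to\infty$. That $tX\bmod 1$ becomes uniform goes back to Poincar\'e's analysis of roulette \cite{poincare}. The total variation form is also classical, and is usually attributed to Kemperman; see Engel \cite{engel}. Yu proves it by replacing the density with its local averages and invoking Lebesgue's differentiation theorem. Herbst, M{\o}ller and Svane \cite[Thm.~4.1]{hms} treat $t=q^k$, for an integer $q\ge2$, by approximating the density with differentiable ones. The shortest proofs we know are two folklore variants. In the first, dyadic step densities give exactly uniform outputs for $t=2^k$ and large $k$ (cf.\ \cite[Prop.~2.2]{hms}), and every density is an $L^1$ limit of such densities. In the second, $X$ is compared with $X+U/t$ for an independent uniform $U$, using the continuity of translation in $L^1$. Each of these proofs rests on a regularity or approximation theorem for arbitrary integrable functions.

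Is such a theorem needed? We show that it is not, provided that the mappings are chosen differently. We take $f_1,f_2,\dots$ to be \emph{independent} with distribution $Q_Y$ when the seed is uniform. If many of them failed for $P_X$, averaging the tests that detect the failures would give an event of tiny Lebesgue measure and substantial $P_X$-probability. Absolute continuity forbids this. There is no special class of seeds to handle first, and no passage from that class to the general case.

Both ingredients are old. Splitting binary digits to obtain independent uniform variables is a textbook construction in the tradition of Borel and Steinhaus \cite[Thm.~20.4]{billingsley}. The principle that few members of an independent family can be strongly biased by one change of measure is due to R\'enyi, in his probabilistic large sieve \cite{renyi49} and his theory of mixing sequences \cite{renyi58}. We prove the instance we need directly. Our contribution is to combine the two into a proof of Yu's theorem.

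For discontinuous seeds, we rank the sample among its rearrangements. For finite alphabets this idea is due to von Neumann \cite{vn} and Elias \cite{elias}; see also Seroussi and Weinberger \cite[Procedure~E1]{sw}. Yu uses it as well, bounds the error by counting types, and reaches other alphabets through several quantization arguments. We apply the ranking to the real-valued sample itself, and replace the type counting and all the quantizations by one conditional expectation.

\subsection{Problem Formulation}

For probability measures $P,Q$ on a common space, let $|P-Q|_{\TV}:=\sup_A|P(A)-Q(A)|$, with the supremum over measurable sets. On $\mathbb R$, restricting to the sets $A=(-\infty,y]$ defines $|P-Q|_{\KS}$. Thus $|P-Q|_{\KS}\le|P-Q|_{\TV}$.

\begin{defn}
A \emph{simulator} is a Borel mapping $f$ from the seed space to the target space. For $\theta\in\{\KS,\TV\}$, its \emph{$\theta$-error} at a seed distribution $P$ is $|P\circ f^{-1}-Q_Y|_\theta$. Simulators are \emph{universal} for a class of seed distributions if they depend only on that class and on $Q_Y$.
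\end{defn}

A distribution is \emph{continuous} if every point has mass zero, and \emph{discontinuous} otherwise. A probability measure $P$ is \emph{absolutely continuous} with respect to a measure $R$ (Lebesgue measure by default) if every $R$-null set is $P$-null. We use the usual equivalent form:\footnote{If \eqref{eq:ac} failed for some $\epsilon$ and every $\delta$, there would be sets with $R(B_j)\le2^{-j}$ and $P(B_j)>\epsilon$. Then $\bigcap_i\bigcup_{j\ge i}B_j$ would be $R$-null and have $P$-measure at least $\epsilon$.} for each $\epsilon>0$ there is $\delta>0$ such that, for all measurable $B$,
\begin{equation}\label{eq:ac}
R(B)\le\delta\quad\Longrightarrow\quad P(B)\le\epsilon .
\end{equation}

Let $G_Y$ be the distribution function of $Q_Y$. Put $G_Y^{-1}(t):=\min\{y:G_Y(y)\ge t\}$ for $0<t<1$, and $G_Y^{-1}(0)=G_Y^{-1}(1):=0$. For $0<t<1$,
\begin{equation}\label{eq:quantile}
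G_Y^{-1}(t)\le y\quad\Longleftrightarrow\quad t\le G_Y(y),
\end{equation}
so $G_Y^{-1}$ carries the uniform distribution on $[0,1]$ to $Q_Y$.

Table~\ref{tab} lists our results and the statements of \cite{yu} that they imply. No result of \cite{yu} is used in the proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|>{\raggedright\arraybackslash}p{5.6cm}|l|l|}
\hline
(Seed, target) & Error of universal simulation & Statement in \cite{yu}\\
\hline\hline
(absolutely continuous, arbitrary) & TV, KS: tends to $0$ (Thm.~\ref{thm:main}) & Thm.~3.1\\
\hline
($n$ i.i.d.\ discontinuous, continuous) & KS: $p^ne^{o(n)}$ (Cor.~\ref{cor:dc}) & Thm.~3.3, Cor.~3.1\\
\hline
($n$ i.i.d.\ continuous, arbitrary) & KS: at most $1/(2\,n!)$ (Cor.~\ref{cor:c}) & Cor.~3.2\\
\hline
(absolutely continuous with respect to a known continuous distribution, arbitrary) & TV: tends to $0$ (Thm.~\ref{thm:elements}) & Thm.~5.2\\
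\hline
\end{tabular}
\caption{The results proved here, with $p=\max_xP_X(\{x\})$. The first three rows concern real random variables, and the last concerns Borel subsets of Polish spaces.}
\label{tab}
\end{table}

\section{Universal Simulation from Real-Valued Seeds}

We first prove the main theorem, which needs only one seed. We then turn to i.i.d.\ seeds that need not be absolutely continuous.

\subsection{Absolutely continuous seeds}

\begin{thm}[{Yu \cite[Thm.~3.1]{yu}}]\label{thm:main}
Let $Q_Y$ be any distribution on $\mathbb R$. There are simulators $f_1,f_2,\dots:\mathbb R\to\mathbb R$ such that, for every absolutely continuous $P_X$ and for $\theta\in\{\KS,\TV\}$,
\[
\lim_{k\to\infty}\bigl|P_X\circ f_k^{-1}-Q_Y\bigr|_\theta=0 .
\]
\end{thm}

In the notation of \cite{yu}, this is the assertion $\mathcal E_\theta(\mathcal P_{\mathrm{ac}},Q_Y)\asymp0$. Instead of estimating the error of an individual $f_k$, we count how many of the $f_k$ can have a large error.

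\begin{proof}
It suffices to treat $\theta=\TV$. Our simulators first discard the integer part of the seed. This preserves absolute continuity, because $B+\mathbb Z$ is null whenever $B$ is. So we may assume that $P_X$ lives on $[0,1)$. Let $R$ be the uniform distribution on $[0,1)$.

\textbf{Universal Mapping:} Write $x=0.b_1b_2b_3\ldots$ in binary, with $b_j=\lfloor2^jx\rfloor\bmod2$, and split the digits into disjoint subsequences:
\begin{equation}\label{eq:digits}
u_1(x)=0.b_1b_3b_5\ldots,\qquad u_2(x)=0.b_2b_6b_{10}\ldots,\qquad u_3(x)=0.b_4b_{12}b_{20}\ldots,
\end{equation}
and so on, with $u_k$ using the odd multiples of $2^{k-1}$. Under $R$ the digits are independent fair bits, so the $u_k$ are independent and uniform. Hence, under $R$, the mappings $f_k:=G_Y^{-1}\circ u_k$ are independent with distribution $Q_Y$.

\textbf{Error Analysis:} Fix $\epsilon>0$, and take $\delta$ from \eqref{eq:ac} for $P_X$. Suppose that the TV-error exceeds $2\epsilon$ for all $k$ in a finite set $K$ of $m\ge1/(4\epsilon^2\delta)$ indices. For $k\in K$, choose a Borel set $A_k$ with $P_X(f_k\in A_k)-Q_Y(A_k)>2\epsilon$, passing to the complement if the sign is wrong. Let
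\[
S:=\frac1m\sum_{k\in K}\bigl(1\{f_k\in A_k\}-Q_Y(A_k)\bigr).
\]
Under $R$, the average $S$ has mean $0$ and variance at most $1/(4m)$. Chebyshev's inequality gives $R(S>\epsilon)\le1/(4m\epsilon^2)\le\delta$, and therefore $P_X(S>\epsilon)\le\epsilon$. Since $S\le1$,
\[
2\epsilon<\int S\,dP_X\le\epsilon+P_X(S>\epsilon)\le2\epsilon ,
\]
a contradiction. Thus
\begin{equation}\label{eq:count}
\#\bigl\{k:\ |P_X\circ f_k^{-1}-Q_Y|_{\TV}>2\epsilon\bigr\}<\frac1{4\epsilon^2\delta}.
\end{equation}
This number is finite for every $\epsilon>0$, so the error tends to zero.
\end{proof}

\begin{rem}
The bound \eqref{eq:count} involves no smoothness. For every seed density on $[0,1)$ bounded by $L$, we may take $\delta=\epsilon/L$, so fewer than $L/(4\epsilon^3)$ of the simulators have error above $2\epsilon$. The mappings $x\mapsto tx\bmod1$, $t\in\mathbb N$, admit no such bound, even along a subsequence. Indeed, given finitely many positive integers $t$, let $J$ be their product, and let $X$ have density $1+\cos(2\pi Jx)\le2$ on $[0,1)$. For each of these $t$, the density of $tX\bmod1$ is
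\[
\frac1t\sum_{i=0}^{t-1}\Bigl(1+\cos\frac{2\pi J(y+i)}t\Bigr)=1+\cos\frac{2\pi Jy}t ,
\]
which is at TV distance $1/\pi$ from the uniform density. So the change of mappings is what makes the counting argument possible.
\end{rem}

\subsection{Discontinuous seeds}

Now let $X^n=(X_1,\dots,X_n)\sim P_X^n$. The following bound needs no assumption on $P_X$.

\begin{thm}\label{thm:rank}
Let $Q_Y$ be any distribution on $\mathbb R$ and let $n\ge1$. There is a simulator $h_n:\mathbb R^n\to\mathbb R$ such that, for every distribution $P_X$ on $\mathbb R$, with $p:=\max_xP_X(\{x\})$,
\begin{equation}\label{eq:product}
\bigl|P_X^n\circ h_n^{-1}-Q_Y\bigr|_{\KS}\le\frac12\prod_{i=1}^n\Bigl(p+\frac{1-p}i\Bigr).
\end{equation}
\end{thm}

Up to \eqref{eq:half} below, the proof is the finite-alphabet argument of \cite[Thm.~3.3]{yu}, carried out on $\mathbb R$. The simplification lies in the step after it.

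\begin{proof}
\textbf{Universal Mapping:} Let $N(x^n)$ be the number of distinct rearrangements of $x^n$. Let $r(x^n)\in\{1,\dots,N(x^n)\}$ be the position of $x^n$ among them in lexicographic order, and set
\[
h_n:=G_Y^{-1}\Bigl(\frac{r-1/2}{N}\Bigr).
\]
This mapping is Borel, since it depends only on the finitely many comparisons between coordinates.

\textbf{Error Analysis:} The distribution of $X^n$ is invariant under permutations, and a uniformly random permutation of $x^n$ is equally likely to be each of its distinct rearrangements. So, given $N=N(X^n)$, the rank $r(X^n)$ is uniform on $\{1,\dots,N\}$. By \eqref{eq:quantile}, exactly $\lfloor NG_Y(y)+\frac12\rfloor$ of these ranks give an output at most $y$. This integer is within $\frac12$ of $NG_Y(y)$, whence
\begin{equation}\label{eq:half}
\bigl|P_X^n\circ h_n^{-1}-Q_Y\bigr|_{\KS}\le\tfrac12\,\E[1/N].
\end{equation}

Let $M_i:=\#\{j\le i:X_j=X_i\}$. A value that occurs $c$ times contributes $1\cdot2\cdots c$ to the product $M_1\cdots M_n$, so $N=n!/(M_1\cdots M_n)$. The variables $M_1,\dots,M_{i-1}$ are functions of $X^{i-1}$, and
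\[
\E[M_i\mid X^{i-1}]=1+\sum_{j<i}P_X(\{X_j\})\le1+(i-1)p .
\]
Conditioning successively gives $\E[1/N]\le\prod_{i=1}^n\frac{1+(i-1)p}{i}$, which proves \eqref{eq:product}.
\end{proof}

\begin{cor}[{Yu \cite[Thm.~3.3 and Cor.~3.1]{yu}}]\label{cor:dc}
Let $Q_Y$ be continuous. For every discontinuous $P_X$, with $p=\max_xP_X(\{x\})$,
\[
\tfrac12p^n\le\inf_f\bigl|P_X^n\circ f^{-1}-Q_Y\bigr|_{\KS}\le\bigl|P_X^n\circ h_n^{-1}-Q_Y\bigr|_{\KS}\le p^ne^{o(n)} ,
\]
where the infimum is over all simulators, including those that depend on $P_X$. Hence universal and non-universal simulation have the same optimal error exponent $-\log p$.
\end{cor}

\begin{proof}
The factors in \eqref{eq:product} tend to $p>0$, and so do their geometric means. This gives the upper bound. For any $f$, the distribution function of $f(X^n)$ has a jump of size at least $p^n$. It is therefore at uniform distance at least $p^n/2$ from the continuous function $G_Y$.
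\end{proof}

\subsection{Continuous seeds}

Setting $p=0$ in \eqref{eq:product} gives the next result, which covers singular continuous seeds in particular.

\begin{cor}\label{cor:c}
For every $Q_Y$ and every continuous $P_X$, we have $|P_X^n\circ h_n^{-1}-Q_Y|_{\KS}\le1/(2\,n!)$.
\end{cor}

Since $n!\ge e^{n\log n-n}$, this implies both bounds of \cite[Cor.~3.2]{yu}: the bound $e^{-\omega(n)}$ for continuous seeds, and the bound $e^{-\alpha\Omega(n\log n)}$ for seeds with an $\alpha$-H\"older distribution function. The H\"older assumption is not needed.

\section{Universal Simulation of Random Elements}

The error analysis in Theorem~\ref{thm:main} uses no property of the real line. To extend the theorem, we only have to supply independent mappings.

\begin{thm}[{Yu \cite[Thm.~5.2]{yu}}]\label{thm:elements}
Let $\mathcal X$ and $\mathcal Y$ be nonempty Borel subsets of Polish spaces. Let $R$ be a continuous distribution on $\mathcal X$, and let $Q_Y$ be any distribution on $\mathcal Y$. There are simulators $f_k:\mathcal X\to\mathcal Y$ such that $|P_X\circ f_k^{-1}-Q_Y|_{\TV}\to0$ for every $P_X$ that is absolutely continuous with respect to $R$.
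\end{thm}

\begin{proof}
As in \cite{yu}, we use the Borel isomorphism theorem: every Borel subset of a Polish space admits a Borel bijection, with Borel inverse, onto a Borel subset of $\mathbb R$ \cite[Sec.~13.1]{dudley}. Let $\varphi$ and $\psi$ be such mappings for $\mathcal X$ and $\mathcal Y$.

The distribution function $F$ of $R\circ\varphi^{-1}$ is continuous, so $v:=(F\circ\varphi)\bmod1$ is uniform on $[0,1)$ under $R$. Let $G$ be the distribution function of $Q_Y\circ\psi^{-1}$, and extend $\psi^{-1}$ by a constant outside $\psi(\mathcal Y)$. With $u_k$ as in \eqref{eq:digits}, the mappings
\[
f_k:=\psi^{-1}\circ G^{-1}\circ u_k\circ v
\]
are independent under $R$, each with distribution $Q_Y$. The error analysis of Theorem~\ref{thm:main} now applies word for word and gives \eqref{eq:count}.
\end{proof}

\section{Concluding Remarks}

Universal simulation from an absolutely continuous seed follows from Chebyshev's inequality once the simulators are independent under a reference distribution. Only a variance is computed, so pairwise independence would do. For i.i.d.\ real seeds, the product bound \eqref{eq:product} treats finite, countable, mixed and singular continuous distributions together.

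The statements reproved here assert the existence of simulators, and we have obtained them in full. Our $f_k$ differ from Yu's mappings, so the argument does not reprove the classical convergence of $tX\bmod1$, or the rates for smooth densities that \cite{yu} derives for those mappings. The separate extensions in \cite{yu} to R\'enyi divergences and Markov seeds are not treated here.

\end{document}
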